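# A Short Proof of the Deterministic Identification Bounds for Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vorobyev, Deppe and Boche proved, under mild conditions on the fading coefficient $h$, that the deterministic identification capacities of real power-constrained fading channels lie between $1/4$ and $1/2$ on the scale $n^{nR}$. They also gave polynomial-time codes for receivers with side information. We derive all of their theorems from one explicit code, one application of Chebyshev's inequality and one packing bound. A codeword is a Reed–Solomon word followed by copies of its own mean energy, so the receiver can estimate squared distances by a linear function.

With several layers, the same argument gives polynomial-time codes of every rate below $1/2$. These approach capacity for slow fading with side information and outage probability $\mathbb P(h=0)<\eta<1$, and for fast fading with side information when $0<\mathbb Eh^2<\infty$. They also do so for fast fading without side information when $\mathbb Eh^2<\infty$ and $\mathbb Eh\ne0$, or when $0<\mathbb Eh^4<\infty$.

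## I. Introduction

In event-triggered communication, a receiver often needs to know only whether one particular message was sent. Ahlswede and Dueck [1] formalized this task as identification, and its deterministic version goes back to JaJa [2]. For fading channels, Salariseddigh, Pereg, Boche and Deppe [3] found that deterministic identification (DI) codes of length $n$ can have $n^{nR}$ words.

Vorobyev, Deppe and Boche [4] extended the lower bound $1/4$ of [3] to much more general fading distributions and to receivers without channel side information (CSI). They also gave an efficient construction and lowered the upper bound to $1/2$. Their decoding regions are balls, which leads to separate fourth-moment computations for the different channels. They use three codebooks: a concatenation of two Reed–Solomon codes, and two expurgated random codes, one of which must keep its distance under all large coordinate projections.

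Later work introduced tests along chosen directions. For the Gaussian channel, the galaxy codes of [5] reached rate $3/8$, and Colomer, Deppe, Boche and Winter [6] reached $1/2$. Their Theorem 7 also gives a short nonconstructive proof of the Gaussian bound $1/4$ from a spherical code. In [7] the same authors obtained rate $1/2$ for every channel that can simulate a Bernoulli channel on an interval. The existence of codes of all rates below $1/2$ for the channels studied here follows from that result (see Remark 1), so we do not claim the value $1/2$ as new.

The proof in [7] nests spherical codes in orthogonal subspaces and bounds the interference between layers. It then moves most of the code into a cube by a random rotation and concentration on the sphere. Being an existence argument, it does not supply the polynomial-time statements of [4]. Huffmann and Boche [8] obtain capacity $1/2$ for additive Gaussian noise with memory using lattices. We rely only on their stated conclusions, which concern additive channels and list efficient codebook construction as a question for further research.

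### A. Our contribution

We give one short proof of all the lower bounds in [4], including the polynomial-time statements. Suppose that the receiver expects a vector $\mathbf r$ and that $\mathbf r'$ is sent. The squared distance
$$\|\mathbf r'-\mathbf r\|^2=\|\mathbf r'\|^2-2\langle\mathbf r,\mathbf r'\rangle+\|\mathbf r\|^2$$
is an affine function of the pair $(\mathbf r',\|\mathbf r'\|^2)$. We therefore spend a small fraction of the block on sending the energy. Any unbiased estimates of the transmitted letters then give an unbiased estimate of the squared distance.

Each fading model now needs only a one-letter estimator, and the codewords need not lie on a sphere. The proof uses no random coding, expurgation, spherical codes or exponential tail bounds. A single layer recovers the lower bounds of [4]. Further layers cause no interference, because the identity above is exact. We therefore treat any number of layers at once and obtain efficient codes of every rate below $1/2$.

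Several ingredients are borrowed. Reed–Solomon codes [9] were placed on a real grid for this problem in [4], and our converse shortens the one given there. Using one linear test per layer comes from [5], [6], and coding each digit separately is multilevel coding [10]. The map $\mathbf r\mapsto(\mathbf r,\|\mathbf r\|^2)$ is the paraboloid lifting of computational geometry [11], used here much as Berger [12] uses the weight of a binary word. Letter-by-letter reductions between DI channels appear in [7], [13]. Our estimator for fast fading with CSI is a receiver-side form of truncated channel inversion [14].

### B. Outline

Section II fixes the models, and Section III states the results next to their counterparts in [4]. The code is built and analyzed in Section IV, and the converse is proved in Section V. Sections VI and VII apply them to channels with and without CSI. Section VIII concludes.

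## II. Notations and Definitions

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[M]=\{1,\dots,M\}$. The channel is
$$y_t=h_tx_t+z_t,\qquad t\in[n],$$
where all quantities are real and $\|\mathbf x\|^2\le An$ for a fixed $A>0$. The $z_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of $\mathbf h=(h_1,\dots,h_n)$. The Gaussian channel $\mathcal G$ has $h_t=1$. In the slow fading channel $\mathcal G_{slow}$, all $h_t$ equal one random variable $h$. In the fast fading channel $\mathcal G_{fast}$, they are independent copies of $h$.

**Definition 1.** An $(M,n,\lambda_1,\lambda_2)$ DI code consists of admissible inputs $\mathbf x_1,\dots,\mathbf x_M$ and measurable, possibly overlapping, regions $D_1,\dots,D_M\subset\mathbb R^n$ such that, for all $i$ and all $j\ne i$,
$$\mathbb P(\mathbf y\notin D_i\mid\mathbf x_i\text{ sent})\le\lambda_1,\qquad \mathbb P(\mathbf y\in D_i\mid\mathbf x_j\text{ sent})\le\lambda_2.\tag{1}$$
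With CSI, the regions may depend on $\mathbf h$. For fast fading, the probabilities are over $\mathbf h$ and $\mathbf z$. For slow fading with outage probability $\eta$, condition (1) must hold for each fixed $h$ in some set $H_0$ with $\mathbb P(h\in H_0)\ge1-\eta$.

A rate $R>0$ is *achievable* if, for all $\lambda_1,\lambda_2>0$, codes with $M\ge n^{nR}$ exist for all large $n$. The capacity is the supremum of the achievable rates, or $0$ if there are none. As in [4], we write $C_{DI}(\mathcal G)$, $C^{CSI}_{DI}(\mathcal G_{slow},\eta)$, $C^{CSI}_{DI}(\mathcal G_{fast})$ and, without CSI, $C_{DI}(\mathcal G_{fast})$. Codes of a fixed rate are *efficient* if construction and encoding take time polynomial in $n$.

**Definition 2.** A channel with input $\mathbf u\in[0,1]^n$ and output $\mathbf w\in\mathbb R^n$ is *$V$-unbiased* if, for every input, the $w_t$ are independent, $\mathbb Ew_t=u_t$ and $\operatorname{Var}w_t\le V$.

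## III. New Results and Discussion

### A. Code Construction

**Theorem 1.** *Let $L\ge1$ be an integer and $0<R<\frac{L}{2L+2}$. There are constants $K,\gamma>0$ and, for all large $n$, an efficient DI code with at least $n^{nR}$ words in $[0,1]^n$ whose error probabilities over every $V$-unbiased channel are at most $KVn^{-\gamma}$.*

The case $L=1$ covers every $R<1/4$, which is all that the results of [4] require. Taking $L$ large covers every $R<1/2$. The one-layer code also proves [4, Theorem 1]:

**Proposition 1.** *Let $A,B>0$ and $0<a<1/8$ be fixed. For all large $n$ there is an efficient codebook of at least $n^{(1/4-2a)n}$ vectors $\mathbf x\in\mathbb R^n$ with $\|\mathbf x\|^2\le An$, $\|\mathbf x\|_4^4\le Bn$ and pairwise distances at least $n^{1/4+a}$.*

### B. Upper Bound

The bound $C_{DI}(\mathcal G)\le1/2$ is [4, Theorem 2]. It follows from the case $h_t=S=1$ of the next statement, which applies to fading directly.

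**Theorem 2.** *Let $S>0$, and let $\mathbf h$ be any random vector with $\mathbb Eh_t^2\le S$ for all $t$. If a code with CSI satisfies (1), averaged over $\mathbf h$, with $\lambda_1+\lambda_2<1$, then*
$$M\le\left(1+\frac{\sqrt{ASn}}{\sigma(1-\lambda_1-\lambda_2)}\right)^n=n^{n(1/2+o(1))}.$$

### C. Slow Fading Channel with CSI

In [4, Theorem 4], the first claim below is proved, and the capacity in the second claim is placed in $[1/4,1/2]$, with efficient codes for the lower bound.

**Theorem 3.**

1. *If $\eta<\mathbb P(h=0)$, then $C^{CSI}_{DI}(\mathcal G_{slow},\eta)=0$.*
2. *If $\mathbb P(h=0)<\eta<1$, then $C^{CSI}_{DI}(\mathcal G_{slow},\eta)=1/2$, and efficient codes achieve every rate below $1/2$.*

### D. Fast Fading Channel with CSI

In [4, Theorem 6], the first claim below is proved together with the lower bound $1/4$ in two cases. One assumes $\mathbb P(h=0)=0$ and is nonconstructive. The other assumes $\mathbb P(h=0)<1$ and $\mathbb Eh^4<\infty$ and gives efficient codes. Our second claim contains both.

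**Theorem 4.**

1. *If $\mathbb Eh^2<\infty$, then $C^{CSI}_{DI}(\mathcal G_{fast})\le1/2$.*
2. *If $\mathbb P(h=0)<1$, then $C^{CSI}_{DI}(\mathcal G_{fast})\ge1/2$, and efficient codes achieve every rate below $1/2$.*

### E. Fast Fading without CSI

In [4, Theorem 7], random coding gives the lower bound $1/4$ when $\mathbb Eh^4<\infty$ and $\mathbb Eh\ne0$. Either case below contains that result. Case (b) allows zero mean, which was left open in [4].

**Theorem 5.** *Suppose that (a) $\mathbb Eh^2<\infty$ and $\mathbb Eh\ne0$, or (b) $0<\mathbb Eh^4<\infty$. Then $C_{DI}(\mathcal G_{fast})=1/2$, and efficient codes achieve every rate below $1/2$.*

## IV. Proof of Theorem 1

Fix a rational $\alpha$ with $R/L<\alpha<1/(2L+2)$. Then fix an integer $k\ge1/\alpha$ so large that $L\alpha\frac{k-1}{k+L}>R$. Let $q$ be the power of two in $[n^\alpha,2n^\alpha)$, and put
$$m=\left\lfloor\frac n{k+L}\right\rfloor,\qquad N=km,\qquad\delta=\frac1{(2kq)^2}.$$

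**Encoding.** The field with $q^k$ elements contains $m$ distinct points, since $q^k\ge n$. Evaluate at these points all polynomials of degree less than $m-\lfloor m/k\rfloor$, and write each value as $k$ digits in base $q$. Two distinct polynomials differ at more than $m/k$ of the points. We thus obtain a code $\mathcal C\subset\{0,\dots,q-1\}^N$ with at least $q^{(k-1)m}$ words and Hamming distance greater than $m/k$.

An identity is a tuple $(\mathbf c_1,\dots,\mathbf c_L)\in\mathcal C^L$. For large $n$ there are at least $n^{L\alpha(k-1)m}\ge n^{nR}$ identities. Set $\mathbf r_{L+1}=\mathbf 0$ and, for $\ell=L,\dots,1$,
$$\mathbf r_\ell=\frac{2\mathbf c_\ell+\mathbf r_{\ell+1}}{2q}\in[0,1]^N,\qquad e_\ell=\frac{\|\mathbf r_\ell\|^2}N\in[0,1].\tag{2}$$
The codeword is
$$\mathbf u=(\mathbf r_1,\ \underbrace{e_1,\dots,e_1}_{m},\ \dots,\ \underbrace{e_L,\dots,e_L}_{m}),$$
padded with zeros to length $n$. For $L=1$, it is simply $\mathbf c_1/q$ followed by $m$ copies of its mean energy.

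The field has size polynomial in $n$, so exhaustive search for an irreducible binary polynomial constructs it in polynomial time. Encoding consists of $Lm$ polynomial evaluations and the rational arithmetic in (2), on numbers of $O(\log n)$ bits. The code is therefore efficient.

**Verification.** For $\mathbf w\in\mathbb R^n$, let $\mathbf w^0$ consist of its first $N$ coordinates, and let $\bar w_\ell$ be its average over the $m$ positions that carry $e_\ell$. The receiver expecting $\mathbf u$ uses the linear forms
$$T_\ell(\mathbf w)=\bar w_\ell-\frac{2(2q)^{\ell-1}}N\langle\mathbf r_\ell,\mathbf w^0\rangle,\qquad\ell\in[L].$$
It accepts if and only if $T_\ell(\mathbf w-\mathbf u)<\delta/2$ for every $\ell$.

Take any other identity, marked by primes, and let $\ell$ be the first index with $\mathbf c'_\ell\ne\mathbf c_\ell$. The earlier digits cancel in (2), so $(2q)^{\ell-1}(\mathbf r'_1-\mathbf r_1)=\mathbf r'_\ell-\mathbf r_\ell$. Moreover, in each of the more than $m/k$ positions where $\mathbf c'_\ell$ and $\mathbf c_\ell$ differ, $\mathbf r'_\ell$ and $\mathbf r_\ell$ differ by at least $(2-1)/(2q)$. Hence
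$$
\begin{aligned}
T_\ell(\mathbf u'-\mathbf u)&=\frac{\|\mathbf r'_\ell\|^2-\|\mathbf r_\ell\|^2-2\langle\mathbf r_\ell,\mathbf r'_\ell-\mathbf r_\ell\rangle}N\\
&=\frac{\|\mathbf r'_\ell-\mathbf r_\ell\|^2}N\ \ge\ \frac{m/k}{(2q)^2N}=\delta.
\end{aligned}\tag{3}
$$

**Error probabilities.** The squares of the coefficients of any $T_\ell$ sum to at most
$$\frac1m+\frac{4(2q)^{2L-2}}N\le\frac{5(2q)^{2L-2}}m.$$
Whichever codeword $\mathbf v$ is sent, $T_\ell(\mathbf w-\mathbf v)$ has mean zero and variance at most $V$ times this sum. Chebyshev's inequality gives
$$\mathbb P\left(|T_\ell(\mathbf w-\mathbf v)|\ge\frac\delta2\right)\le\frac{20Vk^4(2q)^{2L+2}}m=:\varepsilon.\tag{4}$$

If $\mathbf u$ is sent, the receiver rejects with probability at most $L\varepsilon$. If $\mathbf u'$ is sent and the receiver accepts, then (3) forces $T_\ell(\mathbf w-\mathbf u')<-\delta/2$ at the first differing index $\ell$. This has probability at most $\varepsilon$. Finally, $L\varepsilon\le KVn^{-\gamma}$ for a constant $K$ and $\gamma=1-(2L+2)\alpha>0$. ∎

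*Proof of Proposition 1.* Use the construction with $L=1$, $R=1/4-2a$ and $R<\alpha<1/4-a$. Multiply the codewords by $s=\min(A^{1/2},B^{1/4})$. All coordinates lie in $[0,s]$, so both norm constraints hold. By (3), the distances are at least $s\sqrt{N\delta}=\Theta(n^{1/2-\alpha})$, which exceeds $n^{1/4+a}$ for large $n$. ∎

## V. Proof of Theorem 2

For distinct $\mathbf a,\mathbf b\in\mathbb R^n$, the difference $\mathbb P(\mathbf a+\mathbf z\in D)-\mathbb P(\mathbf b+\mathbf z\in D)$ is largest when $D$ is the set where the first density exceeds the second. This is the half-space of points closer to $\mathbf a$ than to $\mathbf b$. So, for every $D$,
$$\mathbb P(\mathbf a+\mathbf z\in D)-\mathbb P(\mathbf b+\mathbf z\in D)\le\mathbb P\left(|z_1|\le\frac{\|\mathbf a-\mathbf b\|}2\right)\le\frac{\|\mathbf a-\mathbf b\|}{2\sigma},$$
because the density of $z_1$ is below $1/(2\sigma)$. The bound is trivial for $\mathbf a=\mathbf b$.

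For $i\ne j$, apply it with $\mathbf a=\operatorname{diag}(\mathbf h)\mathbf x_i$, $\mathbf b=\operatorname{diag}(\mathbf h)\mathbf x_j$ and $D=D_i(\mathbf h)$. Averaging over $\mathbf h$ and using the Cauchy–Schwarz inequality, we get
$$1-\lambda_1-\lambda_2\le\frac{\mathbb E\|\operatorname{diag}(\mathbf h)(\mathbf x_i-\mathbf x_j)\|}{2\sigma}\le\frac{\sqrt S\,\|\mathbf x_i-\mathbf x_j\|}{2\sigma}.$$
The open balls of radius $\rho=\sigma(1-\lambda_1-\lambda_2)/\sqrt S$ around the codewords are therefore disjoint. They lie in a ball of radius $\sqrt{An}+\rho$, and comparing volumes gives $M\le(1+\sqrt{An}/\rho)^n$. ∎

## VI. Proofs of Theorems 3 and 4

By Theorem 1, each lower bound follows once the channel is made $V$-unbiased with $V$ independent of $n$. We send $\mathbf x=\sqrt A\,\mathbf u$, which meets the power constraint. The receiver applies the test of Section IV to
$$w_t=\frac{g(h_t)y_t}{\sqrt A}=g(h_t)h_tu_t+\frac{g(h_t)z_t}{\sqrt A}$$
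for a suitable function $g$. When the $h_t$ are i.i.d., or equal to a fixed number, this channel is $V$-unbiased provided that
$$\mathbb E[g(h)h]=1,\qquad\mathbb E[g(h)^2h^2]+\frac{\sigma^2}A\,\mathbb E[g(h)^2]\le V.\tag{5}$$

### A. Proof of Theorem 3

If $\eta<\mathbb P(h=0)$, every admissible $H_0$ contains $0$. At $h=0$ the output does not depend on the input, so (1) with $M\ge2$ forces $\lambda_1+\lambda_2\ge1$. This proves claim 1.

Now let $\mathbb P(h=0)<\eta<1$. Choose $\tau>0$ with $\mathbb P(|h|<\tau)\le\eta$, and let $H_0=\{h:|h|\ge\tau\}$. For each fixed $h\in H_0$, the choice $g(h)=1/h$ satisfies (5) with the same $V=1+\sigma^2/(A\tau^2)$. This gives the lower bound.

For the upper bound, choose $S>0$ with $\mathbb P(h^2\le S)>\eta$. Every admissible $H_0$ contains a point $h_0$ with $h_0^2\le S$. Apply Theorem 2 with all $h_t=h_0$. ∎

### B. Proof of Theorem 4

Claim 1 is Theorem 2 with any $S>\mathbb Eh^2$.

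For claim 2, choose $\tau>0$ with $p=\mathbb P(|h|\ge\tau)>0$. Let $g(h)=1/(ph)$ if $|h|\ge\tau$, and $g(h)=0$ otherwise. Then (5) holds with $V=\bigl(1+\sigma^2/(A\tau^2)\bigr)/p$. ∎

## VII. Proof of Theorem 5

In both cases $\mathbb Eh^2<\infty$. A code without CSI is also a code with CSI, so Theorem 4 gives the upper bound.

In case (a), the constant function $g=1/\mathbb Eh$ needs no CSI and satisfies (5) with $V=(\mathbb Eh^2+\sigma^2/A)/(\mathbb Eh)^2$.

In case (b), send $x_t=\sqrt{Au_t}$ and put $w_t=(y_t^2-\sigma^2)/(A\,\mathbb Eh^2)$. The power constraint holds and the $w_t$ are independent. Since
$$\mathbb Ey_t^2=Au_t\,\mathbb Eh^2+\sigma^2,\qquad\mathbb Ey_t^4\le8(A^2\,\mathbb Eh^4+3\sigma^4),$$
each $w_t$ has mean $u_t$ and uniformly bounded variance. Theorem 1 applies. ∎

**Remark 1.** If efficiency is not required, the Bernoulli reduction of [7], [13] gives $C_{DI}(\mathcal G_{fast})\ge1/2$ whenever $\mathbb P(h=0)<1$. Indeed, $f(x)=\mathbb P(|hx+z_1|>1)$ is continuous, and $\Delta=f(\sqrt A)-f(0)>0$ because $\mathbb P(|b+z_1|>1)$ is strictly increasing in $|b|$. Send $x_t\in[0,\sqrt A]$ with $f(x_t)=f(0)+\Delta u_t$, and put $w_t=(\mathbf 1\{|y_t|>1\}-f(0))/\Delta$. This channel is $\Delta^{-2}$-unbiased, so Theorem 1 applies, as does the result of [7]. We make no complexity claim here, because the encoder must invert $f$.

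## VIII. Conclusion

Sending the energy of a word along with the word turns the distance test into a linear test. This reduces all the lower bounds of [4] to the identity (3) and the estimate (4), and the same two formulas give efficient codes of every rate below $1/2$.

The results are asymptotic: our error bound decays only polynomially, and its constants worsen as the rate approaches $1/2$. Like [4], we do not treat the boundary case $\eta=\mathbb P(h=0)$ for slow fading, or upper bounds for fast fading with $\mathbb Eh^2=\infty$.
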